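\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rE}{\mathrm E}
\newcommand{\ri}{\mathrm i}
\newcommand{\ve}{\varepsilon}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}

\begin{document}

\title{Testing the number of spikes in a high-dimensional Fisher matrix with outliers: a two-thirds law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spike of a high-dimensional Fisher matrix can be detected from clean data once it exceeds a critical value $\alpha_c$. This paper determines, up to constant factors, how far the threshold moves when a small fraction $\ve$ of the observations are outliers. For Gaussian populations under Huber's contamination model, it moves by $\{\ve\log(1/\ve)\}^{2/3}$, which is much more than the loss of order $\ve$ familiar from robust statistics. First, we construct an estimator of the number of spikes which, with probability tending to one, does not overestimate and counts every spike above this level, whatever the outliers are. Second, we prove that no test is consistent below this level, even against additive outliers that lie on one line and affect one sample. As an application, we obtain the same two-sided bound for detecting a covariance change point in the presence of outliers.
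\end{abstract}

\tableofcontents

\section{Introduction}

In the spiked model of \cite{J01}, a few population eigenvalues stand apart from the others, and their number is the dimension of the signal. When the dimension is proportional to the sample size, a spike produces an isolated sample eigenvalue only if it exceeds a critical value \cite{BBP}. In the one-sample problem, such spikes can be counted by thresholding the eigenvalues \cite{KN08} or their gaps \cite{O09,PY12}.

The two-sample problem concerns covariance matrices
\begin{equation}\label{model}
\Sigma_1=\Sigma_2+\Delta,
\end{equation}
where $\Delta$ has low rank and $\Sigma_2$ is completely unknown. Inference is based on the Fisher matrix $F=S_1S_2^{-1}$ of the sample covariance matrices. If $p/n_k\to c_k$, the critical value for the eigenvalues of $\Sigma_1\Sigma_2^{-1}$ is
\begin{equation}\label{ac}
\alpha_c=\frac{1+h}{1-c_2},\qquad h=(c_1+c_2-c_1c_2)^{1/2};
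\end{equation}
see \cite{DJO,WY17}. Below it, the laws of the eigenvalues with and without a spike are contiguous \cite{JO20}. Wang and Jiang \cite{WJ} tested the number of spikes by partial linear spectral statistics and applied their test to change point detection; see also \cite{BCLQ}. The data in their application contain additive outliers, which they remove by a deletion rule assessed in simulations. This raises a basic question. Outliers can create a spike of $F$, and they can also cancel one. Which spikes can still be counted?

Existing results on robustness do not answer this question. In Huber's model \cite{H64}, a covariance matrix can be estimated in operator norm at the optimal rate $\sqrt{p/n}+\ve$ \cite{CGR}. The first term is of constant order here, so this rate does not locate the threshold. Sample complexities of robust tests \cite{DK21,CHLLN} have the same limitation. Closer to our regime, \cite{LLY} treats mean-shift contamination in one-sample principal component analysis, and \cite{IS26} makes approximate message passing robust in spiked matrix models. For block models, \cite{DdHS} reaches the clean threshold with a small fraction of corrupted nodes. To our knowledge, no published result shows that the threshold for \eqref{model} even tends to $\alpha_c$ as $\ve\to0$.

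In this paper, we prove that the threshold $\alpha^*(\ve)$ for consistently testing the number of spikes satisfies
\begin{equation}\label{main}
\alpha^*(\ve)-\alpha_c\asymp r(\ve):=\{\ve\log(1/\ve)\}^{2/3}.
\end{equation}
The upper bound allows arbitrary outliers in both samples, any $\Sigma_2$, and further spikes of any size. The lower bound applies to all tests, whether or not they are spectral or invariant. It shows that the obvious guess is wrong: losing $\ve n_k$ observations, or perturbing the populations by $\ve$ in total variation along the spike, accounts for a shift of order $\ve$ only.

Several ingredients have precedents. Hiding a variance change behind a sparse vector underlies the computational lower bounds of \cite{DKS,MW,DHPT}. We show that near $\alpha_c$ it gives a statistical obstruction, using a truncated second moment in the spirit of \cite{PWBM}. The search for a well-behaved subset follows \cite{SCV}, and sample splitting was used in \cite{CHLLN} to keep filtering from creating dependence.

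The rest of the article is organized as follows. Section \ref{sec2} gives the model, the test and the two main theorems. Section \ref{sec3} treats change point detection, and Section \ref{sec4} concludes. The theorems are proved in the appendices.

\section{Testing the number of spikes in the presence of outliers}\label{sec2}

\subsection{Model formulation}

We observe $n_1$ vectors from the first population and $n_2$ from the second, all in $\mathbb R^p$. Put $N=n_1+n_2$.

\begin{assumption}\label{as1}
As $N\to\infty$, $p/n_1\to c_1\in(0,\infty)$ and $p/n_2\to c_2\in(0,1)$. We write $\pi_k=\lim n_k/N$ and $\nu=\lim p/N$.
\end{assumption}

\begin{assumption}\label{as2}
In \eqref{model}, $\Sigma_2\succ0$ and $\Delta\succeq0$ has rank $M\le\bar M$, where $\bar M$ is fixed and known. The spikes $\alpha_1\ge\dots\ge\alpha_M>1$ are the eigenvalues of $\Sigma_1\Sigma_2^{-1}$ other than one. They may depend on $N$ and need not be bounded.
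\end{assumption}

\begin{assumption}\label{as3}
With probability tending to one, the unknown set $\cO$ of outliers contains at most $2\ve n_k$ indices of sample $k$. Given $\cO$ and the observations in it, the other observations are independent, with law $\cN(0,\Sigma_k)$ in sample $k$.
\end{assumption}

Assumption \ref{as3} covers deterministic additive outliers. It also covers Huber's model, in which sample $k$ is drawn independently from
\begin{equation}\label{huber}
(1-\ve)\,\cN(0,\Sigma_k)+\ve Q_k
\end{equation}
with arbitrary $Q_1,Q_2$. For $0\le M_0<\bar M$ and $\alpha>1$, we consider
\begin{equation}\label{H}
\mathcal H_0: M\le M_0\qquad\text{vs.}\qquad \mathcal H_1(\alpha): M>M_0\ \text{ and }\ \alpha_{M_0+1}\ge\alpha .
\end{equation}
A sequence of tests is consistent if both error probabilities tend to zero, uniformly over $\Sigma_1,\Sigma_2,Q_1,Q_2$ in \eqref{huber}. The threshold $\alpha^*(\ve)$ is the infimum of those $\alpha$ for which a consistent sequence exists.

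\subsection{Test on the number of spikes}

Let $\tilde Z$ be the $N\times p$ matrix whose rows are the observations divided by $\sqrt N$. For $x\in\mathbb C$, let $D=D(x)$ be diagonal, with entries $D_1=x-1$ on the first sample and $D_2=x$ on the second. For a set $R$ of rows, define
\[
A_R(x)=\tilde Z_R^TD\tilde Z_R ,
\]
where $D$ is restricted to $R$. When all rows are used, the roots of $\det A_R(x)$ are $n_1l_j/(n_1l_j+n_2)$, with $l_j$ the eigenvalues of $F$.

Suppose for a moment that the data are clean, $\Delta=0$, and $\rho N$ rows of the first sample are left out. The empirical distribution of the roots then tends to a Wachter law $F_\rho$ \cite{W80}. Its right endpoint and rescaled Stieltjes transform are
\[
\mu_\rho=\frac{\{\sqrt{(\pi_1-\rho)(1-\rho-\nu)}+\sqrt{\nu\pi_2}\}^2}{(1-\rho)^2},\qquad
q_\rho(x)=\frac{\nu}{1-\rho-\nu}\int\frac{\mathrm dF_\rho(t)}{x-t}.
\]
For a symmetric matrix $A$ and a matrix $X$, put
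\[
\theta_j(A,X)=\sup\{\theta>0:\ \theta A-X^TX\text{ has at least $j$ negative eigenvalues}\}\in[0,\infty].
\]
If $A\succ0$, this is the $j$th largest eigenvalue of $A^{-1}X^TX$. It decreases in $A$ and increases in $X^TX$.

\begin{algorithm}\label{alg}
Set $L=\log(1/\ve)$ and $\rho=K(\ve L)^{1/3}$, where $K$ is a large constant.
\begin{enumerate}
\item Hold out $m=\lfloor\rho N\rfloor$ rows of the first sample, chosen at random. Denote them by $\tilde X$, and let $\cI$ index all other rows.
\item Call $R\subset\cI$ \emph{admissible} if $|\cI\setminus R|\le2\ve N$ and
\begin{equation}\label{adm}
\big\|\tilde Z_S\,A_{R\setminus S}(x)^{-1}\tilde Z_S^T-q_\rho(x)I\big\|\le\rho
\end{equation}
for all $S\subset R$ with $|S|\le2\ve N$, at both $x_1=\mu_\rho+\ri\rho^2$ and $x_2=\ri$. The inverses are required to exist. Take the first admissible $R$ in a fixed order and put $A=A_R(\mu_0)$. If there is none, return $\hat M=0$.
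\item Compute $\hat\theta_j=\min_{|S|\le3\ve m}\theta_j(A,\tilde X_{S^c})$ for $j\le\bar M+1$.
\item Return $\hat M=\#\{j\le\bar M:\ \hat\theta_j>(1+\rho^3)\hat\theta_{\bar M+1}\}$.
\end{enumerate}
\end{algorithm}

We reject $\mathcal H_0$ when $\hat M>M_0$. The next theorem is proved in Appendix \ref{appB}.

\begin{theorem}\label{Th1}
There are $K,C_0,\ve_0>0$, depending only on $c_1,c_2,\bar M$, such that the following holds for each fixed $\ve\in(0,\ve_0)$. Under Assumptions \ref{as1} to \ref{as3},
\[
\#\{j:\ \alpha_j\ge\alpha_c+C_0r(\ve)\}\ \le\ \hat M\ \le\ M
\]
with probability tending to one, uniformly over the covariance matrices and the outliers.
\end{theorem}

\subsection{Optimality of the test}

The converse is proved in Appendix \ref{appC}.

\begin{theorem}\label{Th2}
Under Assumption \ref{as1}, there are $c_0,\ve_0>0$, depending only on $c_1,c_2$, with the following property. Let $\ve\in(0,\ve_0)$ and $\alpha\le\alpha_c+c_0r(\ve)$. If the size of a sequence of tests of $\mathcal H_0$ tends to zero for uncontaminated data, then its minimal power over $\mathcal H_1(\alpha)$ in the model \eqref{huber} tends to zero. This holds even if the first sample is clean and $Q_2=\frac12\cN(a,\Sigma_2)+\frac12\cN(-a,\Sigma_2)$ for a vector $a$.
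\end{theorem}

\begin{corollary}
For every $M_0<\bar M$ and all sufficiently small $\ve>0$,
\[
c_0\{\ve\log(1/\ve)\}^{2/3}\le\alpha^*(\ve)-\alpha_c\le C_0\{\ve\log(1/\ve)\}^{2/3}.
\]
\end{corollary}

\begin{remark}
The exponent has an informal explanation. Outliers that inflate the variance of the second sample along the spike by a factor $1+e$ lower the apparent spike by order $e$. Near $\alpha_c$, they leave a trace mainly on the eigenvectors whose eigenvalues lie within $e$ of the edge. Because the Wachter density vanishes like a square root, there are about $e^{3/2}N$ of these. The trace is lost when this number is below $\ve N\log(1/\ve)$, the entropy of the unknown positions of the outliers.
\end{remark}

\section{Application to change point detection}\label{sec3}

Let $z_1,\dots,z_N$ be independent, with $z_t\sim(1-\ve)\cN(0,\Sigma^{(t)})+\ve Q_t$ for arbitrary $Q_t$. Under the null hypothesis, $\Sigma^{(t)}$ is constant. Under the alternative, it equals $\Sigma_2$ up to an unknown time $t_c$ and $\Sigma_1$ afterwards, with Assumption \ref{as2} in force. Suppose that $p/N\to\nu>0$ and $t_c/N\to\tau\in[\tau_0,\tau_1]\subset(\nu,1)$. Let $\alpha_c(\tau)$ be \eqref{ac} with $c_1=\nu/(1-\tau)$ and $c_2=\nu/\tau$.

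\begin{corollary}
There are $c,C>0$ such that the following holds for all small $\ve$. A single test, which does not use $t_c$, is consistent against all changes with $\alpha_1\ge\alpha_c(\tau)+Cr(\ve)$. No test is consistent against all changes with $\alpha_1\ge\alpha_c(\tau)+cr(\ve)$, even if $t_c$ is known.
\end{corollary}

\begin{proof}
The constants in both theorems are locally uniform in $(c_1,c_2)$. Take a grid in $[\tau_0,\tau_1]$ of mesh $\ve\min(\tau_0,1-\tau_1)/2$. Split the sequence at each grid point, run Algorithm \ref{alg}, and reject if some $\hat M$ is positive. The grid is finite, so the size tends to zero.

At the grid point nearest to $\tau$, regard the misplaced observations as further outliers. Assumption \ref{as3} still holds, and $\alpha_c$ changes by $O(\ve)$. Theorem \ref{Th1} therefore gives power tending to one. The second statement is Theorem \ref{Th2} with $M_0=0$.
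\end{proof}

\section{Conclusion}\label{sec4}

We have shown that a fraction $\ve$ of outliers raises the threshold for counting the spikes of a Fisher matrix by order $\{\ve\log(1/\ve)\}^{2/3}$, and that the same holds for detecting a covariance change point. The two constants in \eqref{main} are not matched. The results assume Gaussian inliers and the low-rank model \eqref{model}, so the generalized model of \cite{WJ} remains open. Algorithm \ref{alg} uses exhaustive search; the evidence in \cite{MW,DHPT} suggests that no polynomial-time method tolerates a fixed fraction of outliers in this regime.

\appendix

\section{Preliminaries}\label{appA}

Limits and $o(\cdot)$ refer to $N\to\infty$ with $\ve$ fixed and small, and ``w.h.p.'' means with probability tending to one. The constants $c,C$, and those implied by $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $c_1,c_2,\bar M$. In particular, they do not depend on $\ve$ or $K$. For matrices, $O(\cdot)$ refers to the operator norm.

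\subsection{Limits for clean data}

Let $Z$ have independent $\cN(0,1/N)$ entries and $p+O(1)$ columns. Let it have $(\pi_1-\rho)N+o(N)$ rows in the first sample and $\pi_2N+o(N)$ in the second. Put $B=Z^TDZ$ and
\[
\Psi(g)=\frac{(\pi_1-\rho)D_1}{1+D_1g}+\frac{\pi_2D_2}{1+D_2g}-\frac\nu g .
\]
We use the following known limits in probability.
\begin{itemize}
\item[(F1)] The largest root of $\det B$ tends to $\mu_\rho$, and near this point the density of $F_\rho$ is of order $(\mu_\rho-t)^{1/2}$. The function $q_\rho(x)$ solves $\Psi(g)=0$. This equation is quadratic in $g$ and has a double root at $x=\mu_\rho$, near which $|q_\rho(x)-q_\rho(\mu_\rho)|\asymp|x-\mu_\rho|^{1/2}$. For $\rho=0$, a spike in $(1,\alpha_c)$ changes neither $F_0$ nor the limit of the largest root. See \cite{W80} and \cite[Proposition 2.1 and Theorem 3.1]{WY17}.
\item[(F2)] For $x\in(0,1)$, the smallest eigenvalue of $B$ tends to $u_e=\max\{\Psi(g):0<g<1/(1-x)\}$. For $u<u_e$, we have $N^{-1}\tr(B-u)^{-1}\to g(u)$, the inverse of the increasing branch of $\Psi$. See \cite{SB95,SC95,FJ22}.
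\item[(F3)] Let $g=g(u)$ as in (F2). Alternatively, let $u=0$ and $g=q_\rho(x)$, with $x$ nonreal or $x\in(\mu_\rho,1)$. Then $N^{-1}\tr(B-u)^{-1}\to g$, and the average diagonal entry of $Z(B-u)^{-1}Z^T$ over sample $k$ tends to $g/(1+D_kg)$. This is the Sherman--Morrison relation from which the equation $\Psi(g)=u$ is derived.
\end{itemize}
Write $q_+=q_0(\mu_0)$. At $x=\mu_0$,
\begin{equation}\label{edge}
a_+:=\frac1{1+D_1q_+}=1+\frac{c_1}{\alpha_c-1},\quad
b_+:=\frac1{1+D_2q_+}=1-\frac{c_2\alpha_c}{\alpha_c-1},\quad \frac{a_+}{b_+}=\alpha_c .
\end{equation}
Indeed, for $\rho=0$ the equation $\Psi(q_+)=0$ reads $\pi_1a_++\pi_2b_+=1-\nu$. This gives the first two formulas with some $w>1$ in place of $\alpha_c$. The double root condition is $\pi_1a_+(a_+-1)=\pi_2b_+(1-b_+)$, that is, $a_+=wb_+$. Hence $(w-1)^2=c_1+c_2w^2$, whose only root above one is $\alpha_c$.

\subsection{Two lemmas}

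\begin{lemma}\label{HW}
Let $B$ be a complex $n\times n$ matrix with $n\asymp N$. Let $W$ be an independent $n\times k$ matrix with $k\le5\ve N$. Suppose that $W$ has either independent $\cN(0,1/n)$ entries or uniformly distributed orthonormal columns. For each $C_1$ there is $C$ such that, with probability at least $1-\exp(-C_1\ve LN)$,
\[
\|W^TBW-n^{-1}(\tr B)I\|\le C\big\{(\ve L/N)^{1/2}\|B\|_F+\ve L\|B\|\big\}.
\]
In particular, $\|W^TBW\|\lesssim N^{-1}\tr B+\ve L\|B\|$ if $B\succeq0$.
\end{lemma}

\begin{proof}
Apply the Hanson--Wright inequality \cite{RV13} on a net of cardinality $\exp(Ck)$. For orthonormal columns, first subtract $n^{-1}(\tr B)I$ from $B$. Then write $W=\Gamma(\Gamma^T\Gamma)^{-1/2}$ with $\Gamma$ Gaussian, and use the Gaussian case with $B=I$ to bound the second factor.
\end{proof}

There are at most $\exp(C\ve LN)$ pairs of sets of $O(\ve N)$ rows. Lemma \ref{HW} therefore holds w.h.p.\ simultaneously for any family indexed by such pairs, and we always use it in this way.

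\begin{lemma}\label{one}
Let $X$ be $m\times p$ with independent $\cN(0,1/N)$ entries, where $m/N\to\rho$. Let $A$ be deterministic and symmetric, with bounded norm and eigenvalues $a_1\le\dots\le a_p$. Put
\[
\Theta(u)=\frac\rho u+\frac1N\sum_{j>M}\frac1{a_j-u}.
\]
Suppose that $a_{M+1}\ge u_2$ and $\Theta'(u_1)\ge0$ for fixed $0<u_1<u_2$, and let $\theta_*=\min_{(0,u_1]}\Theta$.
\begin{itemize}
\item[(i)] For fixed $j>M$, $\theta_j(A,X)=\theta_*+o_P(1)$.
\item[(ii)] If $u\in(0,u_1)$ is fixed, $\Theta'(u)\le-1$ and $a_j\le u$, then $\theta_j(A,X)\ge\Theta(u)-o_P(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Pass to a subsequence along which the spectral distribution of $A$ converges. On the span of the eigenvectors with indices above $M$, the problem is that of a rescaled sample covariance matrix with population eigenvalues $1/a_j$. The function $\Theta$ is convex. By \cite{SC95}, $\theta_*$ is the right edge of the corresponding Mar\v cenko--Pastur law up to $o(1)$, both for finite $N$ and in the limit. There are asymptotically no eigenvalues beyond this edge \cite{BS98}, so any fixed number of top eigenvalues tend to it. Interlacing gives (i).

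For (ii), retain also the first $j$ eigenvectors and raise $a_1,\dots,a_j$ to $u$. This can only decrease $\theta_j$. Take $u'>u$ with $\lim\Theta'(u')<0$. The exact separation theorem \cite{BS99} says that the number of sample eigenvalues above $\Theta(u')$ is w.h.p.\ the number of population eigenvalues above $1/u'$, which is $j$. Let $u'\downarrow u$.
\end{proof}

\section{Proof of Theorem \ref{Th1}}\label{appB}

We argue along an arbitrary sequence of parameters, which gives uniformity. The algorithm is invariant under invertible linear maps of $\mathbb R^p$. Thus we may take
\[
\Sigma_1=I,\qquad \Sigma_2=\diag(1/\alpha_1,\dots,1/\alpha_M,1,\dots,1).
\]
Subscripts $s$ and $b$ denote the first $M$ columns of a matrix and its remaining columns. Put
\[
\gamma_j=1-1/\alpha_j,\qquad \gamma_c=1-1/\alpha_c,\qquad \delta_j=\gamma_j/\gamma_c-1,\qquad \kappa=K^{-3/2},
\]
so that $\ve L=\kappa^2\rho^3$. We take $K$ large and then $\ve$ small.

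Condition on $\cO$, on the outliers, and on the held-out set, which w.h.p.\ contains at most $3\ve m$ outliers. Replace the outliers by new independent observations from the Gaussian populations. This turns $\tilde Z_\cI$ and $\tilde X$ into independent Gaussian matrices $Z$ and $X$.

\subsection{What admissibility guarantees}

For $x\in\{x_1,x_2\}$, write $q=q_\rho(x)$ and
\[
z=\frac{\pi_2}{\nu}\,\frac{xq}{1+xq},\qquad H=\diag\Big(\frac1{1-\gamma_jz}\Big)_{j\le M}.
\]
We have $|q|\asymp1$ and $|\Im(xq)|\asymp\Im x\int t|x-t|^{-2}\,\mathrm dF_\rho(t)$. Hence (F1) and \eqref{edge} give
\begin{equation}\label{z}
z(x_1)=1/\gamma_c+O(\rho),\qquad|\Im z(x_1)|\asymp\rho,\qquad|\Im z(x_2)|\asymp1 .
\end{equation}
In particular, $\|H\|\lesssim1/\rho$ at $x_1$ and $\|H\|\lesssim1$ at $x_2$.

\begin{lemma}\label{B1}
W.h.p., for $x\in\{x_1,x_2\}$, all $U\subset\cI\setminus\cO$ with $|\cI\setminus U|\le4\ve N$, and all $S\subset\cI\setminus U$, the matrix $Y=\tilde Z_S$ satisfies
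\begin{equation}\label{cav}
\frac\nu q\,YA_U(x)^{-1}Y^T=Y_bY_b^T+Y_sHY_s^T+O\big(\kappa\rho\,\{\|Y\|^2+\|Y_sH\|^2\}\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $C_U=(Z_{U,b}^TDZ_{U,b})^{-1}$ and $G_U=Z_{U,b}C_UZ_{U,b}^T$, the latter padded with zeros. By Gaussian concentration and a union bound, all singular values of all $Z_{U,b}$ lie w.h.p.\ in $[c,C]$. The nonzero singular values of $G_U$ are $|x-t_j|^{-1}$, where the $t_j$ are the roots for $Z_{U,b}$, and those of $C_U$ are comparable. Thus both matrices have norm $O(\rho^{-2})$. For $U=\cI$, their squared Frobenius norms are $O(N/\rho)$ by (F1).

The differences $C_U-C_\cI$ and $G_U-G_\cI$ have rank $O(\ve N)$. Consequently,
\begin{equation}\label{frob}
\|C_U\|_F^2+\|G_U\|_F^2\lesssim N(\rho^{-1}+\ve\rho^{-4})\lesssim N/\rho ,
\end{equation}
and the averages in (F3) hold for every $U$ with error $O(\ve\rho^{-2})=O(\kappa\rho)$. For matrices with these norms, the bound in Lemma \ref{HW} is $O(\kappa\rho)$.

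Block inversion gives
\[
YA_U^{-1}Y^T=Y_bC_UY_b^T+(Y_s-Y_bT)\,\sigma^{-1}(Y_s-Y_bT)^T,
\]
where $T=C_UZ_{U,b}^TDZ_{U,s}$ and $\sigma=Z_{U,s}^T(D-DG_UD)Z_{U,s}$. The Gaussian columns of $Z_{U,s}$ are independent of $Z_{U,b}$. Apply Lemma \ref{HW} to each entry of $T^*T$ and $\sigma$, absorbing the variances into the matrix of the form. With (F3) and $\Psi(q)=0$, this gives
\[
\|T\|^2\lesssim\rho^{-1}+\ve L\rho^{-4}\lesssim\rho^{-1},\qquad \sigma=(\nu/q)H^{-1}+O(\kappa\rho).
\]
Since $\|H\|\lesssim1/\rho$ and $\kappa$ is small, $(\nu/q)\sigma^{-1}=H+H\,O(\kappa\rho)\,H$.

The matrix $Y$ is independent of $Z_U$, whose law is invariant under rotations of the last $p-M$ coordinates. Apply Lemma \ref{HW} to $C_U$ and $TT^*$, with $W$ a rotated orthonormal basis of the row space of $Y_b$. We obtain
\[
Y_bC_UY_b^T=\frac q\nu Y_bY_b^T+O(\kappa\rho\|Y\|^2),\qquad
\|Y_bT\|\lesssim(\ve L/\rho)^{1/2}\|Y\|=\kappa\rho\|Y\|.
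\]
Substitution proves \eqref{cav}.
\end{proof}

If $S$ consists of inliers, Lemma \ref{HW} gives $Y_bY_b^T=\nu I+O(\sqrt{\ve L})$ and $\|Y_s\|\lesssim\sqrt{\ve L}$. The right side of \eqref{cav} is then $\nu I+O(\kappa\rho)$. Hence $\cI\setminus\cO$ is admissible w.h.p.\ when $K$ is large, and the algorithm finds some admissible $R$.

From now on, $U=R\setminus\cO$, and $Y=\tilde Z_{R\cap\cO}$ is the matrix of retained outliers, with columns $Y_j$. The next lemma shows that they carry little energy along the spikes.

\begin{lemma}\label{B2}
W.h.p., $\|Y\|^2\le\nu+O(\rho)$, and $|Y_j|^2\lesssim\rho^2+\sqrt\rho\,\delta_j$ whenever $\delta_j\ge0$.
\end{lemma}

\begin{proof}
By \eqref{adm} with $S=R\cap\cO$ and \eqref{cav},
\begin{equation}\label{key}
\|Y_bY_b^T+Y_sHY_s^T-\nu I\|\lesssim\rho+\kappa\rho\{\|Y\|^2+\|Y_sH\|^2\}.
\end{equation}
The numbers $\Im H_{jj}=\gamma_j|H_{jj}|^2\Im z$ all have the same sign. Taking imaginary parts, we see that each $\gamma_j|H_{jj}|^2|\Im z|\,|Y_j|^2$ is bounded by the right side of \eqref{key}.

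At $x_2$ this gives $\gamma_j|Y_j|^2\lesssim\rho(1+\|Y\|^2)$. There $|H_{jj}-1|\lesssim\gamma_j$, so \eqref{key} yields $\|YY^T-\nu I\|\lesssim\rho(1+\|Y\|^2)$. Therefore $\|Y\|^2\le\nu+O(\rho)$ and $\gamma_j|Y_j|^2\lesssim\rho$.

At $x_1$ we get $\gamma_j|H_{jj}|^2|Y_j|^2\lesssim1+\kappa\|Y_sH\|^2$. If $\gamma_j\le\gamma_c/2$, then $|H_{jj}|\,|Y_j|\lesssim1$ by \eqref{z}. Summing over $j$ gives $\|Y_sH\|^2\lesssim1+\kappa\|Y_sH\|^2$, and so $\|Y_sH\|\lesssim1$. Thus $|Y_j|\lesssim|1-\gamma_jz(x_1)|\lesssim\rho+|\delta_j|$. For $\delta_j\ge0$ we conclude that $|Y_j|^2\lesssim\min(\rho,\rho^2+\delta_j^2)$, which implies the claim.
\end{proof}

\subsection{The spectrum of $A$}

In the rest of this appendix $x=\mu_0$, and $\Psi,g,u_e$ are as in (F2). Let $\omega=(1-\mu_0)a_+$. Since $q_+$ is a double root when $\rho=0$,
\[
u_0:=\Psi(q_+)=\rho\omega,\qquad \Psi'(q_+)=\rho\omega^2 .
\]
The function $g^2\Psi'(g)$ has a negative derivative of order one near $q_+$, so $-\Psi''\asymp1$ there. It follows that $u_e-u_0\asymp\rho^2$. Put $u_k=u_0+k(u_e-u_0)/3$ for $k=1,2$. For $|u-u_0|\le u_2-u_0$,
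\begin{equation}\label{g}
g(u)=q_++O(\rho),\qquad g'(u)\asymp\rho^{-1},\qquad g''(u)\asymp\rho^{-3}.
\end{equation}
Moreover, $g'(u_0)=\rho/u_0^2$. Hence $\Theta_0(u)=\rho/u+g(u)$ satisfies
\begin{equation}\label{T0}
\Theta_0'(u_0)=0,\qquad \Theta_0''\gtrsim\rho^{-3}\ \text{ on this interval.}
\end{equation}
Let $a_j$ and $\Theta$ be as in Lemma \ref{one}, for the matrix $A=A_R(\mu_0)$.

\begin{lemma}\label{B3}
For each fixed $u$ with $|u-u_0|\le u_2-u_0$, w.h.p.\ $a_{M+1}>u$. If also $u<u_2$, then w.h.p.\ $\Theta(u)\asymp1$ and $\Theta'(u)=\Theta_0'(u)+O(1)$.
\end{lemma}

\begin{proof}
We use an elementary bound. Suppose that $B\succ0$ and $B'=B+W^TD'W\succeq cB$, with $\|D'\|\le1$ and $\|WB^{-1}W^T\|\lesssim1$. The second-order resolvent identity then gives
\begin{equation}\label{res}
\|B'^{-1}-B^{-1}\|\lesssim\|WB^{-2}W^T\|.
\end{equation}

Let $B_0=Z_b^TDZ_b-u$ and $B_1=Z_{U,b}^TDZ_{U,b}-u$, and let $B_2=B_1+Y_b^TDY_b$. The last matrix is a principal block of $A-u$. By (F2) and \eqref{g}, w.h.p.
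\begin{equation}\label{B0}
0\prec B_0^{-1}\preceq C\rho^{-2}I,\qquad N^{-1}\tr B_0^{-1}=q_++O(\rho),\qquad N^{-1}\tr B_0^{-2}\lesssim\rho^{-1}.
\end{equation}

\emph{Deleted rows.} Let $W_k$ consist of the rows of $Z_b$ from sample $k$ that lie outside $U$. Rotating the rows within a sample preserves $B_0$ and the law of $Z$. So Lemma \ref{HW} and (F3) give, uniformly in $U$,
\[
W_kB_0^{-1}W_k^T=\frac{q_+}{1+D_kq_+}I+O(\rho),\qquad \|W_kB_0^{-2}W_k^T\|\lesssim\rho^{-1}.
\]
As $\mu_0q_+/(1+\mu_0q_+)<1$, we have $B_1\succeq B_0-\mu_0W_2^TW_2\succeq cB_0$. By \eqref{res}, $\|B_1^{-1}-B_0^{-1}\|\lesssim1/\rho$. This difference has rank $O(\ve N)$, so $B_1$ also satisfies \eqref{B0}.

\emph{Retained outliers.} For each fixed $U$, the matrix $B_1$ is orthogonally invariant in law and independent of the outliers. Lemmas \ref{HW} and \ref{B2} give
\[
\|Y_bB_1^{-1}Y_b^T\|\le q_++O(\rho),\qquad\|Y_bB_1^{-2}Y_b^T\|\lesssim\rho^{-1}.
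\]
By \eqref{edge}, $(1-\mu_0)q_+<1$. Therefore $B_2\succeq B_1-(1-\mu_0)Y_b^TY_b\succeq cB_1$, and \eqref{res} applies again.

Thus $B_2\succ0$, and $B_2^{-1}-B_0^{-1}$ has norm $O(1/\rho)$ and rank $O(\ve N)$. By the Cauchy--Schwarz inequality,
\[
N^{-1}|\tr B_2^{-2}-\tr B_0^{-2}|\lesssim\sqrt\ve\,\rho^{-1}\cdot\rho^{-1/2}\le1 .
\]
The eigenvalues of $B_2$ interlace those of $A-u$ with a shift of at most $M$. This proves all three claims.
\end{proof}

Let $\delta=K'\rho^2$, with $K'$ a further large constant, and let $k$ be the number of spikes with $\delta_j\ge\delta$. For $C_0$ large in terms of $K$ and $K'$, these include all spikes with $\alpha_j\ge\alpha_c+C_0r(\ve)$.

\begin{lemma}\label{B4}
If $k\ge1$, then w.h.p.\ $a_k\le u_0-2t$, where $t=c\rho\delta$.
\end{lemma}

\begin{proof}
Take $u=u_0$ in $B_0$ and let $T=B_0^{-1}Z_b^TDZ_s$. As before, $\|T\|^2\lesssim1/\rho$. For $v\in\mathbb R^M$ supported on the first $k$ coordinates, put $\beta=(v,-Tv)\in\mathbb R^p$. Then $|\beta|^2\lesssim|v|^2/\rho$.

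The value of $Z^TDZ-u_0$ at $\beta$ is the value of its Schur complement at $v$. By (F3), $\Psi(q_+)=u_0$ and \eqref{edge},
\[
\beta^T(Z^TDZ-u_0)\beta
=\sum_j\Big(\frac\nu{q_+}-\frac{\gamma_j\pi_2\mu_0}{1+\mu_0q_+}+o_P(1)\Big)v_j^2
=-\frac\nu{q_+}\sum_j(\delta_j+o_P(1))v_j^2 .
\]
Next, $A-Z^TDZ\preceq Z_{\cI\setminus U}^TZ_{\cI\setminus U}+Y^TY$. The matrix $T$ is unchanged by rotations of the rows within each sample. It is equivariant under rotations of the last $p-M$ coordinates. Lemma \ref{HW}, applied to matrices of rank at most $M$, therefore gives
\[
|Z_{\cI\setminus U}\beta|^2+|Y_bTv|^2\lesssim\ve L|\beta|^2\lesssim\rho^2|v|^2 .
\]
Finally, $|Y_sv|^2\lesssim\sum_j(\rho^2+\sqrt\rho\,\delta_j)v_j^2$ by Lemma \ref{B2}. For $K'$ large and $\ve$ small, we conclude that
\[
\beta^T(A-u_0)\beta\le-c\delta|v|^2\le-c\rho\delta|\beta|^2
\]
on a space of dimension $k$.
\end{proof}

\subsection{Completion of the proof}

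The matrix $A$ has bounded norm and is independent of $X$. By Lemma \ref{B3} and \eqref{T0}, $a_{M+1}>u_2$ and $\Theta'(u_1)\gtrsim1/\rho$. So Lemma \ref{one} applies conditionally on $A$, with $\theta_*\asymp1$. Writing $\theta_j=\theta_j(A,X)$, we get
\begin{equation}\label{null}
\theta_j=\theta_*+o_P(1),\qquad M<j\le\bar M+1 .
\end{equation}
Since $t\asymp K'\rho^3$, Lemma \ref{B3} and \eqref{T0} also give $\Theta'(u_0-t)\le-cK'$ for $K'$ large. By Lemma \ref{B4}, Lemma \ref{one}(ii) and convexity,
\begin{equation}\label{alt}
\theta_j\ge\Theta(u_0-2t)-o_P(1)\ge\theta_*+cK'^2\rho^3-o_P(1),\qquad j\le k .
\end{equation}

It remains to account for the held-out outliers. We claim that w.h.p.
\begin{equation}\label{trim}
(1-C\ve L)\min(\theta_j,1/\rho)\le\hat\theta_j\le\theta_j,\qquad j\le\bar M+1 .
\end{equation}
For the upper bound, delete the outliers. For the lower bound, take $\theta=(1-\ve)\min(\theta_j,1/\rho)$. Choose, as a function of $A$ and $X^TX$, a $j$-dimensional space on which $\theta A-X^TX$ is negative definite. Its image under $X$ is a uniformly distributed subspace of $\mathbb R^m$ of bounded dimension. W.h.p., every vector in this image has at most a fraction $C\ve L$ of its squared norm on any $6\ve m$ coordinates. Hence $\tilde X_{S^c}^T\tilde X_{S^c}\succeq(1-C\ve L)X^TX$ on the chosen space for all $|S|\le3\ve m$, which proves \eqref{trim}.

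Recall that $\ve L=\rho^3/K^3$. For $K$ large, \eqref{null} and \eqref{trim} show that no index $j>M$ is counted in $\hat M$. For $K'$ large, \eqref{alt} and \eqref{trim} show that every index $j\le k$ is counted. \qed

\section{Proof of Theorem \ref{Th2}}\label{appC}

It suffices to treat $M_0=0$. For general $M_0$, append $M_0$ independent Gaussian coordinates with variance ratio $2\alpha$ to every observation. A test for \eqref{H} then yields a randomized test of zero spikes against one. We write $y=(y_{(1)},y_{(2)})$ for the splitting of $y\in\mathbb R^N$ by sample.

\subsection{The alternative}

Let $\eta=c_*r(\ve)$, with $c_*$ a small constant, and put $x=\mu_0+\eta^2$ and $q=q_0(x)$. Define
\[
\alpha_0=\frac{1+D_2q}{1+D_1q},\qquad e=\frac{2(\alpha_c-\alpha_0)}{\alpha_0}.
\]
By (F1) and \eqref{edge}, $1<\alpha_0<\alpha_c$ and $e\asymp\alpha_c-\alpha_0\asymp\eta$.

Let $\xi\in\mathbb R^{n_2}$ have independent entries, equal to $\pm\sqrt{e/\ve}$ with probability $\ve/2$ each and to zero otherwise. With $\zeta$ standard Gaussian and all vectors independent, set
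\begin{equation}\label{y}
y_{(1)}\sim\cN(0,\alpha_0I),\qquad y_{(2)}=(\zeta+\xi)/\sqrt{1+e}.
\end{equation}
Consider data whose coordinates along one direction are a multiple of $y$, and which are standard Gaussian in the orthogonal directions. They follow \eqref{huber} with outliers of the stated form. Their spike is $\alpha_0(1+e)=2\alpha_c-\alpha_0\ge\alpha_c+c_0r(\ve)$.

\subsection{Contiguity for the column space}

Let $V\subset\mathbb R^N$ be the span of $y$ and $p-1$ independent standard Gaussian vectors. Denote the law of $(V,y)$ by $P_1$ under \eqref{y}. Denote it by $P_g$ when $y_{(2)}$ is replaced by a standard Gaussian vector, and by $P_0$ when all of $y$ is standard Gaussian. Under $P_0$, the space $V$ is uniform. Given $V$, the vector $y$ has a uniform direction in $V$ and an independent $\chi_N$ length.

\begin{lemma}\label{C1}
For $c_*$ and $\ve$ small, the law of $V$ under $P_1$ is contiguous to the uniform law.
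\end{lemma}

\begin{proof}
\emph{Truncation.} Let $J$ be the operator on $V$ with quadratic form $|y_{(1)}|^2$. Its eigenvalues $t_1\ge\dots\ge t_p$ are the roots of Section \ref{sec2}. Let $\Omega$ be the event that $t_1=\mu_0+o(1)$, that the spectral distribution of $J$ is within L\'evy distance $o(1)$ of $F_0$, and that
\begin{equation}\label{en}
|y_{(1)}|^2/n_1=\alpha_0+o(1),\qquad|y_{(2)}|^2/n_2=1+o(1).
\end{equation}
Here $o(1)$ is a deterministic sequence tending to zero slowly. By (F1), $P_g(\Omega)\to1$. Given $y$, the law of the roots depends only on the two norms in \eqref{en}. A change of relative size $o(1)$ in these norms moves all roots by $o_P(1)$, because the data matrix has bounded condition number w.h.p. Hence $P_1(\Omega)\to1$ as well.

Let $\ell_\xi(y)$ be the density of $y_{(2)}$ given $\xi$, relative to the standard Gaussian law. Put
\[
\ell=\rE_\xi\big[\ell_\xi\,1\{|\xi|^2\le2eN\}\big],\qquad
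\mathcal L(V)=\rE_0\Big[\frac{\mathrm dP_g}{\mathrm dP_0}\,\ell\,1_\Omega\,\Big|\,V\Big].
\]
Then $\mathcal L$ is at most the likelihood ratio of $V$, and $\rE_0\mathcal L\to1$. It suffices to prove that $\rE_0\mathcal L^2$ is bounded. Write this moment with two conditionally independent copies $y,y'\in V$. Let $s$ be the cosine of their angle, and $s_k$ that of $y_{(k)}$ and $y'_{(k)}$. We split at $|s|=s_0$, where $s_0>0$ may depend on $\ve$.

\emph{Small overlaps.} Under $P_0$, the pair $(y,y')$ has density $O(1)(1-s^2)^{-(N-p)/2}$ relative to two independent standard Gaussian vectors. The contribution of $|s|\le s_0$ is therefore at most
\begin{equation}\label{near}
C\,\rE\big[(1-s^2)^{-(N-p)/2};\ |s|\le s_0,\ \text{\eqref{en} for $y$ and $y'$}\big],
\end{equation}
where $y,y'$ are now independent with law \eqref{y}. Let $\lambda=(\pi_1\alpha_0^2+\pi_2)/(\pi_1\alpha_0+\pi_2)^2$. The inequality $(1-\nu)\lambda<1$ is equivalent to $(\alpha_0-1)^2<c_1+c_2\alpha_0^2$, so it holds. Fix $\lambda'\in(\lambda,(1-\nu)^{-1})$.

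The products $y_iy_i'$ are independent and centered, and they have exponential moments. For $s_0$ small, Chernoff's bound shows that $\{|s|\ge u\}$ and \eqref{en} hold together with probability at most $2\exp\{-Nu^2/(2\lambda')\}$ for all $u\le s_0$. After decreasing $s_0$ if necessary, integration shows that \eqref{near} is bounded.

\emph{A Gaussian ensemble.} Let $P_*$ be the law under which $V$ is uniform and, when $t_1<x$, the vector $y$ is centered Gaussian on $V$ with covariance $b(x-J)^{-1}$, where $b=(1+xq)/q$. By (F3) and the choice of $\alpha_0$, we have $P_*(\Omega)\to1$. Up to constants, the densities of $P_g$ and $P_*$ relative to $P_0$ are
\[
\exp\Big\{\frac{(1-1/\alpha_0)|y_{(1)}|^2}2\Big\},\qquad
\det(x-J)^{1/2}|y|^{p-N}\exp\Big\{\frac{|y|^2}2-\frac{x|y|^2-|y_{(1)}|^2}{2b}\Big\}.
\]
Each varies by a factor $\exp\{o(N)\}$ on $\Omega$, and both laws give $\Omega$ probability tending to one. Hence
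\begin{equation}\label{dom}
\mathrm dP_g/\mathrm dP_*\le\exp\{o(N)\}\quad\text{on }\Omega .
\end{equation}
For $|s|>s_0$ we may thus work with two copies under $P_*$, at the cost of a factor $\exp\{o(N)\}$. We claim that for each fixed $u\in(0,1]$,
\begin{equation}\label{tail}
P_*\big(\max_k|s_k|\ge u,\ \Omega\text{ for both copies}\big)\le\exp\{-cNu^2(\eta+u)+o(N)\}.
\end{equation}

Given $V$, the vectors $(y\pm y')/\sqrt2$ have the same law as $y$. On the event in \eqref{tail}, the squared norm of one of them on one sample is below its mean by at least $cuN$. This squared norm is a weighted sum of independent $\chi_1^2$ variables with weights $0\le w_j\lesssim1/(x-t_j)$. For $\tau>0$, Chernoff's bound for this event has exponent at most
\[
-c\tau uN+\sum_j\frac{\tau^2w_j^2}{1+\tau w_j}
\le-c\tau uN+CN\tau^2\int\frac{\mathrm dF_0(t)}{(x-t)(x-t+\tau)}+o(N).
\]
By (F1), the integral is $O((\eta^2+\tau)^{-1/2})$. Taking $\tau$ to be a small multiple of $u(\eta+u)$ proves \eqref{tail}.

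\emph{The gain from the outliers.} Suppose first that $y_{(2)},y'_{(2)}$ are standard Gaussian vectors with coordinatewise correlation $s_2$. With $\vartheta=e/(1+e)$, Mehler's formula gives
\begin{align}
\rE\,\ell_\xi(y)\ell_{\xi'}(y')
&=(1-s_2^2\vartheta^2)^{-n_2/2}\exp\Big\{\frac{2s_2\langle\xi,\xi'\rangle-s_2^2\vartheta(|\xi|^2+|\xi'|^2)}{2(1+e)(1-s_2^2\vartheta^2)}\Big\}\notag\\
&\le\exp\{Ne^2s_2^2+|s_2|\,|\langle\xi,\xi'\rangle|\}.\label{meh}
\end{align}

Under $P_*$, condition on the roots and on the Gram matrices of the two copies in each sample. The pair $(y_{(2)},y'_{(2)})$ is then uniformly rotated. Generate its orthonormal frame as $\Gamma(\Gamma^T\Gamma)^{-1/2}$, with $\Gamma$ an $n_2\times2$ standard Gaussian matrix. The event $\Gamma^T\Gamma/n_2=I+o(1)$ is independent of the frame and has probability tending to one. On it, by \eqref{en}, the pair is within $o(\sqrt N)$ of a Gaussian pair with correlation $s_2$. For $|\xi|^2\le2eN$, this displacement changes $\log\ell_\xi$ by $o(N)$. So \eqref{meh} bounds the conditional expectation under $P_*$, up to a factor $\exp\{o(N)\}$.

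Put $u=\max_k|s_k|$ and average over $\xi,\xi'$. The truncation always gives $|\langle\xi,\xi'\rangle|\le2eN$. If $u\le u_*:=\ve L/(2e)$, we use instead
\[
\rE\exp(u|\langle\xi,\xi'\rangle|)\le2\big[1+\ve^2\{\cosh(ue/\ve)-1\}\big]^{n_2}\le2\exp(Ne^2\ve^{-1/2}u^2).
\]
Thus the conditional expectation of $\ell(y)\ell(y')$ is at most $\exp\{N\phi(u)+o(N)\}$, where
\[
\phi(u)=2e^2\ve^{-1/2}u^2\quad(u\le u_*),\qquad \phi(u)=3eu\quad(u>u_*).
\]

\emph{Large overlaps.} We compare $\phi$ with the rate in \eqref{tail}. For $u\le u_*$, the ratio $\phi(u)/(\eta u^2)$ is $O(e\ve^{-1/2})$, which tends to zero with $\ve$. For $u>u_*$,
\[
\frac{\phi(u)}{u^3}\le\frac{12e^3}{(\ve L)^2}\lesssim c_*^3 .
\]
For $c_*$ and $\ve$ small, $\phi(u)$ is therefore at most half of that rate. Since $u\ge|s|$, summing over a fine partition of $[s_0,1]$ shows that the contribution of $|s|>s_0$ tends to zero exponentially.
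\end{proof}

\subsection{From the column space to all tests}

Lemma \ref{C1} settles the matter for tests invariant under $GL_p$. This group is not amenable, so we treat general tests through its triangular subgroup and a suitable prior on the direction of the spike.

Multiply $y$ in \eqref{y} by a constant so that $\rE|y|^2=N$. For a unit vector $v$, let $P_v$ be the law of the unnormalized data matrix $\mathcal Z$ with $\mathcal Zv=y$ and standard Gaussian entries on $v^\perp$. Let $\bar P$ be the mixture of the $P_v$ under a prior specified below.

The group of upper triangular matrices with positive diagonal is amenable. Its action on the right of $\mathcal Z$ preserves both hypotheses and the form of the outliers. By the Hunt--Stein theorem \cite{BM81,LR05}, any test can be replaced by one that is invariant under this group, without increasing its size or decreasing its minimal power. An invariant test depends only on the factor $\mathcal Q$ in the QR decomposition $\mathcal Z=\mathcal Q\mathcal R$. It remains to show that the law of $\mathcal Q$ under $\bar P$ is contiguous to its law for standard Gaussian $\mathcal Z$.

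First, we may replace $|y|$ by an independent $\chi_N$ variable. Indeed, $|y|=\sqrt N+O_P(1)$. Given $y/|y|$ and $\xi$, the log-density of $|y|$ has second derivative at least $-C$ on $[\sqrt N/2,\infty)$. The conditional density is therefore bounded above at any bounded distance from $\sqrt N$, where the $\chi_N$ density is bounded below. So the original model is contiguous to the modified one.

Let $f$ be the density of $y/|y|$ relative to the uniform law on the sphere. In the modified model, the likelihood ratio of $\mathcal Z$ given $v$ is $f(\mathcal Zv/|\mathcal Zv|)$. The likelihood ratio of $\mathcal Q$ is thus
\begin{equation}\label{LR}
\rE_{\mathcal R,v}\,f\big(\mathcal Q\mathcal Rv/|\mathcal Rv|\big).
\end{equation}
Here, by Bartlett's decomposition, $\mathcal R$ is independent of $\mathcal Q$ and has independent entries $\mathcal R_{jj}\sim\chi_{N-j+1}$ and $\mathcal R_{jk}\sim\cN(0,1)$ for $k>j$.

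We now choose the prior. Let $b_1,\dots,b_p$ be independent, with $b_j$ a coordinate of a uniform unit vector in $\mathbb R^{N-j+1}$. Define recursively
\[
w_j=b_j\Big(1-\sum_{k>j}w_k^2\Big)^{1/2},\quad j=p,\dots,1,\qquad\text{and}\qquad v=w/|w| .
\]
The product $\mathcal R_{jj}b_j$ is standard normal. Given $w_k$ and the $k$th row of $\mathcal R$ for all $k>j$, the variable
\[
(\mathcal Rw)_j=\mathcal R_{jj}w_j+\sum_{k>j}\mathcal R_{jk}w_k
\]
is therefore standard normal too. Hence $\mathcal Rw\sim\cN(0,I_p)$. It follows that \eqref{LR} is the average of $f$ over the unit sphere of the column space $V$ of $\mathcal Q$. This is exactly the likelihood ratio of $V$ under $P_1$, and Lemma \ref{C1} completes the proof. \qed

\end{document}
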